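# Minimax Dynamic Regret of Test-time Representation Alignment with Polynomial Models and Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model can be adapted to a drifting, unlabeled stream by matching the mean and covariance of its features to those of the source data. For convex losses, the known dynamic regret rate for this task is $O(T^{2/3}V^{1/3})$, where $T$ is the horizon and $V$ bounds the function variation. We determine how far this rate can be improved when the features are bounded and polynomial of degree $q$ in $p$ adapted parameters. For convex losses and batches of $N\ge4$ samples, we find the minimax regret up to a factor depending only on $q$. For fixed $p,N,q$ and $1\le V\le T$, it is

$$\Theta\big(T^{\frac{4q-1}{6q-1}}V^{\frac{2q}{6q-1}}\big),$$

which is $\Theta(T^{3/5}V^{2/5})$ for affine models. The improvement needs no curvature assumption, because the covariance term of the loss limits its own sampling noise. The matching lower bound is built from Butterworth polynomials. We also show that four samples per batch are necessary: with three, every algorithm can suffer linear regret on a strongly convex loss that never changes.

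## 1 Introduction

Test-time adaptation updates a trained model using only the unlabeled data that it meets after deployment. Zhang, Xie, Yao and Sugiyama [1] proposed to do this in non-stationary environments by aligning feature means and covariances with a stored sketch of the source data. They state a dynamic regret bound of $O(T^{2/3}V^{1/3})$ on the alignment loss, under convexity, for their algorithm Ada-ReAlign.

This bound looks final, since it is the minimax rate for general convex losses with noisy gradients [2]. The usual route to a faster rate is strong convexity, which gives $\sqrt{TV}$. An alignment loss need not have any curvature and may even be constant.

However, general lower bounds choose the loss and the noise separately, and representation alignment does not allow this. Two parameters are noisy to compare only if their features differ by a random quantity. For a polynomial model, such a difference must eventually inflate the feature covariance as we move along the line through the two parameters, and the loss penalizes that inflation. A flat loss therefore has little noise. We quantify this effect and show that it determines the minimax regret. Our contributions are as follows.

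1. For bounded features of degree $q$, convex losses and $N\ge4$, we prove upper and lower bounds that match in $T,V,p,N$, with no logarithmic gap (Theorem 1). An algorithm that does not know $V$ achieves the same bound with $p$ replaced by $p+2\log(NT)$ (Theorem 2).
2. The lower bound $\Omega(T^{2/3}V^{1/3})$ returns if either the covariance term or the degree bound is removed (Theorem 3). For fixed $p$ and $N$, assuming that exact alignment is possible does not improve our exponents (Theorem 4).
3. For $N\le3$, we give a one-parameter linear model on which sublinear regret is impossible even when $V=0$ (Theorem 5).

| Setting (convex losses, fixed $p,N$, $1\le V\le T$) | Regret |
|---|---|
| $N\ge4$, affine features | $\Theta(T^{3/5}V^{2/5})$ |
| $N\ge4$, quadratic features | $\Theta(T^{7/11}V^{4/11})$ |
| $N\ge4$, degree $q$ | $\Theta(T^{(4q-1)/(6q-1)}V^{2q/(6q-1)})$ |
| No degree bound, or no covariance term | $\Omega(T^{2/3}V^{1/3})$ |
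| $N\le3$ | $\Theta(T)$ |

**Organization.** Section 2 reviews related work. Section 3 gives the algorithm and the minimax theorem, Section 4 presents the hard instances, and Section 5 concludes. Proofs are in the Appendix.

## 2 Related Work

**Moment Alignment and Test-time Adaptation.** Matching feature moments is a standard approach to domain adaptation [3, 4], and [1] is the closest work to ours. Zhou et al. [5] give bounds on recovery time after a shift. They work with a stochastic gradient oracle and a strongly convex proxy loss, so the link between noise and loss studied here does not arise.

**Learning in Non-stationary Environments.** Besbes, Gur and Zeevi [2] established the convex and strongly convex rates under a variation budget. Huang and Wang [6] obtain nearly optimal rates, with explicit dependence on dimension and batch size, for Lipschitz and for strongly convex losses. Our meta learner is their window test, which descends from Lepski's method [7]. It is well known that a bound on variance in terms of excess risk, called a Bernstein condition, gives intermediate rates [8, 9]. What is new here is that the alignment loss satisfies such a condition automatically, with an exponent that we determine exactly.

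**Unbiased Estimation and Polynomial Inequalities.** Halmos [10] related the degree of a functional to the number of samples needed to estimate it without bias. Similar thresholds appear in multi-observation elicitation [11] and in mixtures of grouped samples [12]. Such thresholds do not by themselves imply Theorem 5, because an online learner may pool batches and the loss must stay fixed. We also use norming sets derived from Markov's inequality [13, 14], and the maximally flat polynomials of filter design [15].

## 3 Algorithm and Theory

### 3.1 Problem Formulation

A *model* consists of a compact convex set $\Theta\subset\mathbb R^p$, feature maps $\phi_\theta:\mathcal X\to\mathbb R^d$, and a sketch $(\mu_0,\Sigma_0)$. The sketch is the mean and covariance of $\phi_{\theta_0}(X)$ under a source distribution, for some $\theta_0\in\Theta$. For a distribution $\mathcal D$, let $\mu_{\mathcal D}(\theta)$ and $\Sigma_{\mathcal D}(\theta)$ be the mean and covariance of $\phi_\theta(X)$ when $X\sim\mathcal D$. The alignment loss of [1] is

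$$L_{\mathcal D}(\theta)=\|\mu_{\mathcal D}(\theta)-\mu_0\|_2^2+\lambda\|\Sigma_{\mathcal D}(\theta)-\Sigma_0\|_F^2 .$$

We take $\lambda=1$, as in Eqn. (3) of [1], except in Theorem 3(i).

A *stream* is a fixed sequence $\mathcal D_1,\dots,\mathcal D_T$, and we write $L_t=L_{\mathcal D_t}$. In round $t$, the learner sees $N$ fresh independent samples from $\mathcal D_t$ and then chooses $\theta_t\in\Theta$. Let $\|f\|_K=\sup_K|f|$, and define

$$e_t(\theta)=L_t(\theta)-\min_\Theta L_t,\qquad \text{D-Regret}=\sum_{t=1}^Te_t(\theta_t),\qquad V_T=\sum_{t=2}^T\|L_t-L_{t-1}\|_\Theta .$$

**Assumption 1.** $\|\phi_\theta(x)\|_2\le1$ for all $\theta\in\Theta$ and $x\in\mathcal X$.

**Assumption 2.** For each $x$, the map $\theta\mapsto\phi_\theta(x)$ is a polynomial of total degree at most $q$, where $q\ge1$.

**Assumption 3.** Each $L_t$ is convex on $\Theta$, and $V_T\le V$.

Assumption 1 gives $0\le L_t\le6$. The minimax regret is

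$$\mathcal R_q(T,V,p,N)=\sup_{\text{model}}\ \inf_{\text{learner}}\ \sup_{\text{stream}}\ \mathbb E[\text{D-Regret}],$$

where models and streams satisfy Assumptions 1–3 and $d$ is unrestricted. Constants $c,C>0$ depend only on $q$ unless stated otherwise.

**Remark 1 (Scope).** The dependence on $x$ is arbitrary. Adapting a final scale and shift on top of any frozen network gives $q=1$. Adapting $q$ such layers, separated by fixed linear maps, gives degree at most $q$. Convexity of the loss is a separate hypothesis, as in [1].

### 3.2 The Covariance Term Controls the Noise

The plug-in estimate of $L_t$ is biased, so we use an unbiased estimate based on four samples. Put $M(y,z)=\frac12(y-z)(y-z)^\top-\Sigma_0$. With $y_i=\phi_\theta(x_i)$, define

$$h_\theta(x_1,\dots,x_4)=\langle y_1-\mu_0,\,y_3-\mu_0\rangle+\langle M(y_1,y_2),\,M(y_3,y_4)\rangle .$$

For four independent samples from $\mathcal D$, we have $\mathbb Eh_\theta=L_{\mathcal D}(\theta)$. On $\Theta$, we have $\|M\|_F\le3$ and $|h_\theta|\le13$.

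**Lemma 1.** *Under Assumptions 1 and 2, suppose that the values of $L_{\mathcal D}$ on a segment $[\theta,\theta']\subset\Theta$ differ by at most $\varepsilon$. Then*

$$\big(\mathbb E(h_\theta-h_{\theta'})^2\big)^{1/2}\le640\,q^2\,\varepsilon^{1/(4q)} .$$

The idea is to extrapolate outside $\Theta$. The loss has degree at most $4q$, so it stays bounded on an extension of the segment of relative length about $\varepsilon^{-1/(4q)}$. The covariance term forces the features to stay bounded in mean square there too. A polynomial that is bounded on a long interval moves little on a short one.

### 3.3 Adaptive Alignment with Unbiased Windows

Let $N\ge4$, and split each batch into $\lfloor N/4\rfloor$ disjoint quadruples. For $w\le t$, let $\widehat L_{t,w}(\theta)$ be the average of $h_\theta$ over the quadruples in rounds $t-w+1,\dots,t$. Given $u\ge0$, set

$$\alpha=\frac{2q}{4q-1},\qquad \rho_w=\Big(\frac{p+u}{Nw}\Big)^{\alpha}.$$

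**Base Learner.** The learner with window $w$ returns any approximately stationary point $\widehat\theta_{t,w}\in\Theta$, meaning that

$$\max_{\theta\in\Theta}\ \langle\nabla\widehat L_{t,w}(\widehat\theta_{t,w}),\ \widehat\theta_{t,w}-\theta\rangle\le\rho_w. \tag{1}$$

**Meta Learner.** Let $\mathcal W_t=\{1,2,4,\dots\}\cap[1,t]$, and let $C_1$ be the constant in Lemma 2 of the Appendix. Following [6], a window $w\in\mathcal W_t$ *passes* if

$$\widehat L_{t,v}(\widehat\theta_{t,w})\le\widehat L_{t,v}(\widehat\theta_{t,v})+10C_1\rho_v\qquad\text{for all }v\in\mathcal W_t\text{ with }v\le w. \tag{2}$$

> **Algorithm 1.** Set $u=2\log(NT)$. In each round $t$:
> 1. For each $w\in\mathcal W_t$, compute $\widehat\theta_{t,w}$ satisfying (1).
> 2. Output $\theta_t=\widehat\theta_{t,w}$ for the largest window $w$ that passes (2).

**Remark 2 (Computational Efficiency).** The empirical loss may be non-convex, but (1) does not ask for a global minimum. By Markov's inequality (Lemma 3), its second derivative along any segment of $\Theta$, parametrized by $[0,1]$, is at most $\Lambda=52(4q)^4$. For $\rho\le1$, a Frank–Wolfe step of size $\rho/\Lambda$ lowers the loss by $\rho^2/(2\Lambda)$ whenever the left side of (1) exceeds $\rho$, as in [16]. Hence $O(q^4\max\{1,\rho_w^{-2}\})$ gradient evaluations and linear optimizations suffice. The algorithm stores past batches.

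### 3.4 Theoretical Analysis

For $a>0$ and $\beta\in(0,1)$, define

$$\Gamma_\beta(a)=\min\Big\{1,\ \ a^\beta,\ \ \Big(\frac aT\Big)^{\beta}+\Big(\frac{aV}{T}\Big)^{\frac{\beta}{1+\beta}}\Big\}.$$

**Theorem 1.** *For all $q,p,T\ge1$, $V\ge0$ and $N\ge4$,*

$$c\,T\,\Gamma_\alpha(p/N)\ \le\ \mathcal R_q(T,V,p,N)\ \le\ C\,T\,\Gamma_\alpha(p/N).$$

*The lower bound uses one model for each $(p,q)$. It also holds for learners that output convex combinations $\sum_i\pi_i\phi_{\theta_i}$ of feature maps, as Ada-ReAlign does.*

**Theorem 2.** *Under Assumptions 1–3 with $N\ge4$, Algorithm 1, which does not use $V$, satisfies*

$$\mathbb E[\text{D-Regret}]\le C\,T\,\Gamma_\alpha\Big(\frac{p+2\log(NT)}{N}\Big).$$

Since $\alpha/(1+\alpha)=2q/(6q-1)$, the drift term in Theorem 1 is

$$T^{\frac{4q-1}{6q-1}}\,(pV/N)^{\frac{2q}{6q-1}}.$$

For fixed $p,N$, this improves the rate of [1] by a power of $T/V$ at every degree. The exponents approach those of [1] as $q\to\infty$. Neither bound depends on the feature dimension, a Lipschitz constant or a curvature parameter.

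## 4 Hard Instances

We now answer three questions. **Q1:** Where does the exponent come from? **Q2:** Does it help if exact alignment is possible? **Q3:** Can smaller batches be used?

### 4.1 Rotating the Features without Changing Their Covariance

A hard model should move the features while disturbing their covariance as little as possible. Identify $\mathbb R^2$ with $\mathbb C$. Multiplying isotropic noise by $e^{is}$ does this perfectly, but no nonconstant polynomial has constant modulus on the real line. We use the Butterworth polynomial

$$B(s)=\prod_{l=1}^q(1-s/z_l),\qquad z_l=e^{i\pi(2l-1)/(2q)} .$$

The $z_l$ and their conjugates are the roots of $1+z^{2q}$. Hence, for real $s$,

$$|B(s)|^2=1+s^{2q},\qquad B(0)=1,\qquad \operatorname{Im}B'(0)=\frac1{\sin(\pi/2q)}\ge1. \tag{3}$$

A parameter change of size $r$ now moves the features by order $r$, but adds only order $r^{4q}$ to the covariance term. This matches Lemma 1 and yields the lower bound in Theorem 1. The same construction shows that both ingredients of the faster rate are needed, which answers **Q1**.

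**Theorem 3.** *Let $p,N,T\ge1$ and $V\ge0$. Consider either of the following settings:*

- *(i) $\lambda=0$, and the features are affine in $\theta$;*
- *(ii) $\lambda=1$, and the features are real-analytic in $\theta$ with bounded derivatives.*

*In each setting, there is a model satisfying Assumption 1 on which every learner has expected regret at least $cT\,\Gamma_{1/2}(p/N)$ for some stream satisfying Assumption 3. Here $c$ is absolute. For fixed $p,N$ and $1\le V\le T$, this is $\Omega(T^{2/3}V^{1/3})$.*

### 4.2 Exactly Alignable Streams

The preceding instances have positive optimal loss. The next result shows that the exponents do not depend on this, which answers **Q2**.

**Theorem 4.** *Let $p=1$, $q,T\ge1$, $N\ge4$ and $V\ge0$. There is a model satisfying Assumptions 1 and 2 on which every learner has expected regret at least $c_{q,N}\,T\,\Gamma_\alpha(1)$ for some stream that satisfies Assumption 3 and has $\min_\Theta L_t=0$ for every $t$.*

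### 4.3 Three Samples Are Not Enough

The condition $V_T=0$ fixes the loss, but it does not fix the distribution. An environment can use this freedom to hide the loss from small batches.

**Theorem 5.** *Let $\phi_\theta(x)=\theta x$, with $\theta\in[\frac12,1]$ and $x\in\{\pm(1,0),\pm(0,1)\}$. There is a sketch such that, for $N\le3$, every learner has expected regret at least $9\cdot10^{-8}\,T$ on some stream with $V_T=0$ and a $\frac13$-strongly convex loss.*

Adding unused parameters gives $\mathcal R_q=\Theta(T)$ for all $p,q,V$ when $N\le3$, which answers **Q3**. The constant is small and has not been optimized.

The formulation in [1] allows any batch size $N_t\ge1$. Our example is linear, so convex combinations of its feature maps stay in the model. Theorem 1 of [1] therefore needs a restriction on the batch size, whichever algorithm is used.

## 5 Conclusion

For bounded polynomial features and convex alignment losses, the degree of the model determines the minimax exponents, and four samples per round are necessary and sufficient to attain them. Like the theorem in [1], our results concern the alignment loss and not classification error. The upper bounds do not cover nonlinear activations placed after the adapted layers. We also leave open whether the logarithm in Theorem 2 is necessary.

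# Appendix

## A Theoretical Analysis

Throughout, $k=4q$, so that $1/(2\alpha)=1-1/k$. Lemmas 3–5 are collected in Section A.7.

### A.1 Proof of Lemma 1

We may assume $\varepsilon>0$. For every real $s$, let $\psi_s$ be the feature map at the parameter $\frac12(\theta+\theta')+\frac s2(\theta'-\theta)$, defined by polynomial extension. Its coefficients in $s$ are bounded uniformly in $x$, because $\psi_s$ is bounded on $[-1,1]$. Its alignment loss $g(s)$ is therefore a polynomial of degree at most $k$.

Put $R=\max\{1,\frac12\varepsilon^{-1/k}\}$. We claim that $g\le7$ on $[-R,R]$. This is immediate if $R=1$. Otherwise, Lemma 3 gives $|g(s)-g(0)|\le\varepsilon(2R)^k=1$ on that interval.

It follows that, for $|s|\le R$, the mean of $\psi_s$ has norm at most $1+\sqrt7$, and its covariance has operator norm at most $1+\sqrt7$. For each unit vector $v$, the $L^2(\mathcal D)$-valued polynomial $s\mapsto\langle v,\psi_s\rangle$ is thus bounded by $5$ on $[-R,R]$. By Markov's inequality, its derivative is bounded by $5q^2/R$. Writing $\Delta=\phi_\theta(X)-\phi_{\theta'}(X)$ and integrating over $[-1,1]$, we obtain

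$$\mathbb E\langle v,\Delta\rangle^2\le\eta^2\|v\|_2^2\quad\text{for all }v\in\mathbb R^d,\qquad \eta=20q^2\varepsilon^{1/k}. \tag{4}$$

Now pass from $h_\theta$ to $h_{\theta'}$ by replacing the four feature vectors one at a time. Replacing $y_1$ by $y_1'$, with $\Delta_1=y_1-y_1'$, changes $h$ by

$$\langle\Delta_1,y_3-\mu_0\rangle+\tfrac12\Delta_1^\top M(y_3,y_4)(y_1+y_1'-2y_2).$$

In absolute value, this is at most $|\langle\Delta_1,y_3-\mu_0\rangle|+2\|M(y_3,y_4)\Delta_1\|_2$. The pair $(y_3,y_4)$ is independent of $\Delta_1$. Apply (4) conditionally to $y_3-\mu_0$ and to each row of $M(y_3,y_4)$. The change then has $L^2$ norm at most $2\eta+2\cdot3\eta=8\eta$.

The third replacement is symmetric to the first. The second and fourth involve only the matrix term. The total is at most $32\eta$. ∎

### A.2 A Uniform Deviation Bound

Let $\delta_{t,w}=\max_{t-w<s\le t}\|L_s-L_t\|_\Theta$.

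**Lemma 2.** *Under Assumptions 1–3 with $N\ge4$, there is $C_1\ge1$, depending only on $q$, with the following property. Fix $w\le t$ and $u\ge0$, and put $Z=\widehat L_{t,w}-L_t$. With probability at least $1-e^{-u}$, for all $\theta,\theta'\in\Theta$,*

$$\max\big\{|Z(\theta)-Z(\theta')|,\ |\langle\nabla Z(\theta),\theta-\theta'\rangle|\big\}\le\tfrac14\max\{e_t(\theta),e_t(\theta')\}+C_1(\rho_w+\delta_{t,w}).$$

*Proof.* Write $\rho=\rho_w$ and $\delta=\delta_{t,w}$. If $\rho>1$, the claim follows from $|Z|\le19$ and Lemma 4(i). Assume $\rho\le1$.

Let $\theta^*$ minimize $L_t$, and put $P=Z-Z(\theta^*)$. This is a polynomial of degree at most $k$. For $j\ge0$, let

$$\varepsilon_j=2^j\rho,\qquad K_j=\{\theta\in\Theta:e_t(\theta)\le\varepsilon_j\}.$$

Each $K_j$ is compact and convex. The values on $K_j$ of any loss $L_s$ in the window differ by at most $\varepsilon_j+2\delta$.

Fix $\theta\in K_j$. Then $|\mathbb EP(\theta)|\le2\delta$. Moreover, $P(\theta)-\mathbb EP(\theta)$ is an average of $n\ge Nw/7$ independent centered variables bounded by $52$. By Lemma 1 on the segment $[\theta,\theta^*]$, each has standard deviation at most $C(\varepsilon_j+\delta)^{1/k}$. Bernstein's inequality gives, with probability at least $1-2e^{-x}$,

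$$|P(\theta)|\le2\delta+C(\varepsilon_j+\delta)^{1/k}\sqrt{x/n}+Cx/n .$$

Apply this at every point of the norming set of $K_j$ from Lemma 4(ii), with

$$x=p\log(1+16k^2)+u+j+2.$$

The total failure probability over all $j$ is at most $\sum_j2e^{-u-j-2}\le e^{-u}$. Since $x/n\le C(j+1)\rho^{1/\alpha}$ and $\rho^{1/\alpha}\le\rho$, we obtain for all $j$

$$\begin{aligned}\|P\|_{K_j}&\le C\big[\delta+(\varepsilon_j^{1/k}+\delta^{1/k})\sqrt{j+1}\,\rho^{1-1/k}+(j+1)\rho\big]\\&\le C\big[\delta+(j+1)2^{j/k}\rho\big]\\&\le\frac{\varepsilon_j}{32k^2}+C(\rho+\delta).\end{aligned}$$

The second line uses Young's inequality in the form $\delta^{1/k}\sqrt{j+1}\,\rho^{1-1/k}\le\delta+(j+1)\rho$. The third uses $(j+1)2^{j/k}=o(2^j)$.

Given $\theta,\theta'$, take the least $j$ for which both lie in $K_j$. Then $\varepsilon_j\le\rho+2\max\{e_t(\theta),e_t(\theta')\}$. Both quantities in the lemma are at most $4k^2\|P\|_{K_j}$, the second by Lemma 4(i). This proves the claim. ∎

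### A.3 Upper Bounds in Theorems 1 and 2

**A single window.** On the event of Lemma 2, convexity and (1) give, for $\widehat\theta=\widehat\theta_{t,w}$,

$$e_t(\widehat\theta)\le\langle\nabla L_t(\widehat\theta),\widehat\theta-\theta^*\rangle\le\rho_w+\tfrac14e_t(\widehat\theta)+C_1(\rho_w+\delta_{t,w}).$$

Hence

$$e_t(\widehat\theta_{t,w})\le3C_1(\rho_w+\delta_{t,w}). \tag{5}$$

For any fixed $w\le T$, put $w_t=\min\{t,w\}$. Each increment of $V_T$ enters at most $w-1$ windows, and $\sum_{t\le w}\rho_t\le3w\rho_w$ because $\alpha\le2/3$. Therefore

$$\sum_{t=1}^T(\rho_{w_t}+\delta_{t,w_t})\le4T\rho_w+(w-1)V. \tag{6}$$

**Theorem 1.** Play $\widehat\theta_{t,w_t}$, with (1) defined using $u=0$. This point also satisfies (1) for every $u>0$, and raising $u$ from zero multiplies $\rho_{w_t}$ by at most $1+u$. So (5) gives

$$\mathbb P\big(e_t(\theta_t)>3C_1((1+u)\rho_{w_t}+\delta_{t,w_t})\big)\le e^{-u},$$

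where $\rho$ is evaluated at $u=0$. Integrating gives $\mathbb Ee_t(\theta_t)\le6C_1(\rho_{w_t}+\delta_{t,w_t})$. Combine (6), the trivial bound $6T$, and Lemma 5(i) with $a=p/N$.

**Theorem 2.** Fix $t$, and suppose that the event of Lemma 2 holds for every window in $\mathcal W_t$. Let $w^*$ be the largest $w\in\mathcal W_t$ with $\delta_{t,w}\le\rho_w$. It exists because $\delta_{t,1}=0$.

By monotonicity, $\delta_{t,v}\le\rho_v$ for every $v\le w^*$. For such $v\in\mathcal W_t$, (5) shows that both $\widehat\theta_{t,v}$ and $\widehat\theta_{t,w^*}$ have excess loss at most $6C_1\rho_v$. Lemma 2 then gives

$$\widehat L_{t,v}(\widehat\theta_{t,w^*})-\widehat L_{t,v}(\widehat\theta_{t,v})\le(6+\tfrac32+2)C_1\rho_v .$$

Thus $w^*$ passes. The selected window is at least $w^*$, so it satisfies (2) with $v=w^*$. A second use of Lemma 2 gives

$$e_t(\theta_t)\le(6+10+\tfrac32+2)C_1\rho_{w^*}+\tfrac14e_t(\theta_t),$$

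so $e_t(\theta_t)\le26C_1\rho_{w^*}$.

Next, $\rho_{w^*}\le2(\rho_w+\delta_{t,w})$ for every integer $w\le t$. Indeed, if $w<2w^*$, then $\rho_w\ge\rho_{w^*}/2$. Otherwise $2w^*\in\mathcal W_t$, and

$$\delta_{t,w}\ge\delta_{t,2w^*}>\rho_{2w^*}\ge\rho_{w^*}/2.$$

Now apply (6) and Lemma 5(i) with $a=(p+u)/N$. The failure events contribute at most $6T^2e^{-u}=6/N^2$, which is at most $6T\Gamma_\alpha(a)$. ∎

### A.4 Lower Bounds in Theorems 1 and 3

We treat three cases together.

| Case | $B(s)$ | $\lambda$ | $\chi$ | $\beta$ |
|---|---|---|---|---|
| Theorem 1 | Butterworth of degree $q$ | 1 | 1 | $\alpha$ |
| Theorem 3(i) | $1+is$ | 0 | 1 | $1/2$ |
| Theorem 3(ii) | $e^{is}$ | 1 | 0 | $1/2$ |

In the last two cases, set $q=1$ in the formulas below. In all cases, $|B(s)|^2=1+\chi s^{2q}$ and $\tau:=\operatorname{Im}B'(0)\ge1$. Choose $r_0\le1/10$, depending only on $B$, small enough that

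$$|\operatorname{Im}B(s)-\tau s|\le\tau|s|/10\qquad\text{for }|s|\le r_0. \tag{7}$$

**The model.** Let $\Theta=[-1,1]^p$. An input is $x=(j,\xi,r,\kappa,\zeta)$, with $j\in[p]$, $\xi\in\{\pm1,\pm i\}$, $r,\kappa\in[0,1]$ and $\zeta\in\{0,i\}$. Define

$$\phi_\theta(x)=\tfrac14\big(\xi B(r\theta_j)+\zeta,\ \kappa\theta/\sqrt p\big)\in\mathbb C\times\mathbb R^p .$$

Its norm is at most $\frac14((\sqrt2+1)^2+1)^{1/2}<1$. The source has $r=\kappa=0$, $\zeta=i$ and uniform $\xi$. Thus $\mu_0=\frac14(i,0)$ and $\Sigma_0=\frac1{32}I_2\oplus0$.

**The test distributions.** Fix $b,r$ with

$$0<r\le r_0,\qquad0<b\le r^3,\qquad\lambda\chi r^{4q}\le br, \tag{8}$$

and set $\kappa^2=br/8$ and $\zeta=0$. For $\sigma\in\{\pm1\}^p$, the distribution $\mathcal D_\sigma$ draws $j$ uniformly and then draws $\xi$ with

$$\mathbb P(\xi=\pm1\mid j)=\tfrac14\pm\tfrac12b\sigma_j,\qquad\mathbb P(\xi=\pm i\mid j)=\tfrac14 .$$

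Then $\mathbb E[\xi\mid j]=b\sigma_j$ and $\mathbb E[\xi^2\mid j]=0$. Put

$$m(\theta)=\frac bp\sum_j\sigma_jB(r\theta_j),\qquad A(\theta)=\frac\chi p\sum_j(r\theta_j)^{2q}.$$

As a vector in $\mathbb R^2$, $\xi B(r\theta_j)$ has mean $m$ and second moment matrix $\frac12(1+A)I_2$. Hence

$$16L_\sigma=1-2\operatorname{Im}m+Q,\qquad Q=|m|^2+\frac{br\|\theta\|_2^2}{8p}+\frac\lambda{16}\Big(\frac{A^2}2-A|m|^2+|m|^4\Big).$$

The last bracket equals $\|\frac A2I_2-mm^\top\|_F^2$, so $Q\ge0$. Using $|m|\le\sqrt2b$ and (8),

$$Q\le2b^2+\frac{br}8+\frac{br}{32}+\frac{b^4}4\le\frac{br}5 .$$

Together with (7), this gives

$$16L_\sigma(\sigma)\le1-1.6\,\tau br,\qquad\|L_\sigma-L_{\sigma'}\|_\Theta\le\tau br. \tag{9}$$

**Convexity.** Differentiate along a direction $v$ with $\|v\|_2^2=p$. Then

$$|m'|\le Cbr,\qquad|m''|\le Cbr^2,\qquad 0\le A\le1,\qquad|A'|+|A''|\le Cr^2 .$$

The term $A^2$ is convex, being the square of a nonnegative convex function. The term in $\|\theta\|_2^2$ has second derivative $br/4$. Every other term has second derivative at most $Cbr^2$ in absolute value. Decreasing $r_0$ if necessary, each $L_\sigma$ is convex on $\Theta$.

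**The stream.** Let $a=p/N$. Split time into blocks of $w$ rounds, the last possibly shorter, and draw an independent uniform $\sigma$ for each block. Suppose that

$$b^2\le\frac a{100w},\qquad\tau br\,(\lceil T/w\rceil-1)\le V. \tag{10}$$

By (9), every realization has $V_T\le V$.

We use Assouad's argument. Fix a round and a coordinate $j$, and condition on all signs in all blocks except the current $\sigma_j$. Flipping this sign affects at most $Nw$ observations. For each, the Kullback–Leibler divergence is

$$\frac bp\log\frac{1+2b}{1-2b}\le\frac{8b^2}p .$$

By Pinsker's inequality and (10), the two laws of the data are within total variation $1/5$.

Suppose the learner outputs a convex combination of feature maps. On these test inputs, its first component is $\frac14\xi\gamma_j$, where $\gamma_j$ lies in the convex hull of $B([-r,r])$. By (7), $|\operatorname{Im}\gamma_j|\le1.1\tau r$. Therefore $\mathbb E[\sigma_j\operatorname{Im}\gamma_j]\le0.22\,\tau r$. Keeping only the mean term, sixteen times the learner's expected loss is at least

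$$1-\frac{2b}p\sum_j\mathbb E[\sigma_j\operatorname{Im}\gamma_j]\ge1-0.44\,\tau br .$$

By (9), the expected excess loss is at least $br/16$ in every round. Some fixed realization of the signs therefore gives expected regret at least $Tbr/16$.

**Choice of parameters.** Set

$$\varepsilon=c\min\Big\{1,\ (a/w)^\beta,\ \frac V{\lceil T/w\rceil-1}\Big\},$$

where the last entry is $\infty$ when $w=T$. We only need windows $w$ for which $\varepsilon>0$.

For Theorem 1, take $r=\varepsilon^{1/(4q)}$ and $b=r^{4q-1}$, so that $b^2=\varepsilon^{1/\alpha}$. For Theorem 3, take $r=r_0$ and $b=\varepsilon/r_0$. In both cases $br=\varepsilon$, and (8) and (10) hold for small enough $c$. Lemma 5(ii) completes the proof. ∎

### A.5 Proof of Theorem 4

Constants in this proof may also depend on $N$. For $z\in\mathbb C$ with $|z|\le\frac12$, define a law $G_z$ with independent real and imaginary parts. A part whose prescribed mean is $y\in\{\operatorname{Re}z,\operatorname{Im}z\}$ equals $\pm1$ with probability $\frac12(\frac12+y^2\pm y)$, and equals $0$ otherwise. Thus $G_z$ has mean $z$ and covariance $\frac12I_2$. Its nine atoms have probabilities bounded away from zero.

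Let $B$ be as in (3), let $r>0$ be small, and define

$$\phi_\theta(\xi,\xi')=\tfrac14\big(\xi B(r\theta)+\xi'\big),\qquad\theta\in[-1,1].$$

Its norm is at most $(2+\sqrt2)/4<1$. The source is $G_0\otimes G_0$, with $\theta_0=1$.

Let $b=Kr^{2q-1}$, where $K$ is a constant chosen below. For $\sigma,s\in\{\pm1\}$, put $\mathcal D_{\sigma,s}=G_{sb}\otimes G_{-sbB(r\sigma)}$. Its loss does not depend on $s$:

$$16L_\sigma(\theta)=b^2|B(r\theta)-B(r\sigma)|^2+\frac{r^{4q}}{32}(\theta^{2q}-1)^2 .$$

Write $\varepsilon=r^{4q}$. For small $r$, the first term has second derivative at least $b^2r^2=K^2\varepsilon$, because $|B'(0)|\ge1$. The second term has second derivative at least $-C\varepsilon$. Choose $K^2=C+2$. Then $L_\sigma$ is convex, it vanishes together with its derivative at $\theta=\sigma$, and

$$\frac\varepsilon{16}(\theta-\sigma)^2\le L_\sigma(\theta)\le C\varepsilon .$$

Draw $\sigma$ uniformly once per block of $w$ rounds, and draw $s$ uniformly and independently in every round. Given $\sigma$, the batches in a block are independent with law $F(b,-bB(r\sigma))$, where

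$$F(z,z')=\tfrac12\big[(G_z\otimes G_{z'})^{\otimes N}+(G_{-z}\otimes G_{-z'})^{\otimes N}\big].$$

Each atom of $F$ is bounded below and is an even polynomial in the real coordinates of $(z,z')$. Its gradient is therefore $O(b)$ on $|z|,|z'|\le2b$. Flipping $\sigma$ moves the argument by $O(br)$, so it changes each atom by $O(b^2r)$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the divergence per batch is $O(b^4r^2)=O(\varepsilon^{1/\alpha})$.

Take $\varepsilon=c\min\{w^{-\alpha},\,V/(\lceil T/w\rceil-1)\}$. For small $c$, every realization has $V_T\le V$, and flipping the current $\sigma$ changes the law of the data by at most $1/4$ in total variation. Hence

$$\mathbb E(\theta_t-\sigma)^2\ge1-2\,\mathbb E[\sigma\theta_t]\ge\tfrac12 ,$$

and the expected regret is at least $T\varepsilon/32$. Choose $w$ by Lemma 5(ii) with $a=1$, and fix a realization of the signs. ∎

### A.6 Proof of Theorem 5

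Let the source be uniform on $\pm(0,1)$, with $\theta_0=1/\sqrt2$. Then $\mu_0=0$ and $\Sigma_0=\operatorname{diag}(0,\frac12)$. For an angle $\omega$, define

$$\mathcal D_\omega(\pm(1,0))=\frac{13}{72}\pm\frac{\cos\omega}6,\qquad\mathcal D_\omega(\pm(0,1))=\frac{23}{72}\pm\frac{\sin\omega}{6\sqrt2}.$$

These probabilities are positive and sum to one. The input has mean $\nu=\big(\frac{\cos\omega}3,\frac{\sin\omega}{3\sqrt2}\big)$ and covariance $S=\frac1{36}\operatorname{diag}(13,23)-\nu\nu^\top$. With $y=\cos^2\omega$,

$$\|\nu\|_2^2-2\langle S,\Sigma_0\rangle=\nu_1^2+2\nu_2^2-\frac{23}{36}=-\frac{19}{36},$$

$$\|S\|_F^2=\frac{698}{1296}-\frac{23+3y}{324}+\frac{(1+y)^2}{324}=\frac{610-\sin^22\omega}{1296}.$$

Therefore

$$L_\omega(\theta)=\frac{610-\sin^22\omega}{1296}\,\theta^4-\frac{19}{36}\,\theta^2+\frac14 .$$

On $[\frac12,1]$, its second derivative is at least $(3\cdot609-1368)/1296>\frac13$.

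Consider two environments. In the first, the angles $\omega_t$ are independent and uniform on $\{0,\frac\pi2,\pi,\frac{3\pi}2\}$. In the second, these four angles are shifted by $\frac\pi4$. In each environment, the loss is the same in every round, so $V_T=0$ for every realization. The excess loss is

$$\frac n{1296}\Big(\theta^2-\frac{342}n\Big)^2,$$

with $n=610$ in the first environment and $n=609$ in the second.

For $N\le3$, the probability of any batch under $\mathcal D_\omega^{\otimes N}$ is a trigonometric polynomial in $\omega$ of degree at most three. Its average over four equally spaced angles is its constant coefficient, whatever the shift. The entire data stream thus has the same law in both environments, and so does $\theta_t$.

For every $\theta$, the two excess losses sum to at least

$$\frac{609}{2\cdot1296}\Big(\frac{342}{609}-\frac{342}{610}\Big)^2>1.8\cdot10^{-7}.$$

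One environment, and hence one fixed sequence of angles, gives expected regret at least $9\cdot10^{-8}\,T$. ∎

### A.7 Technical Lemmas

**Lemma 3** (Markov and Chebyshev; see [17, Chapter 5]). *Let $f$ be a real polynomial of degree at most $n$ with $|f|\le1$ on $[-1,1]$. Then $|f'|\le n^2$ on $[-1,1]$, and $|f(s)|\le(2|s|)^n$ for $|s|\ge1$.*

The same bounds hold for polynomials with values in a Hilbert space, by taking inner products with unit vectors.

**Lemma 4** (Norming sets, after [13, 14]). *Let $K\subset\mathbb R^p$ be nonempty, compact and convex.*

- *(i) For every polynomial $P$ of degree at most $k$ and all $\theta,y,z\in K$, we have $|\langle\nabla P(\theta),y-z\rangle|\le4k^2\|P\|_K$.*
- *(ii) There is $\mathcal N\subset K$ with $|\mathcal N|\le(1+16k^2)^p$ such that $\|P\|_K\le2\max_{\mathcal N}|P|$ for all such $P$.*

*Proof.* Markov's inequality on the segment $[\theta,y]$ gives $|\langle\nabla P(\theta),y-\theta\rangle|\le2k^2\|P\|_K$. The same holds for $z$, which proves (i).

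The set $K-K$ is the unit ball of a norm on its span. Let $\mathcal N$ be a maximal $1/(8k^2)$-separated subset of $K$ in this norm. Comparing volumes gives the bound on its size. Every $\theta\in K$ differs from a point of $\mathcal N$ by $(y-z)/(8k^2)$ for some $y,z\in K$. By (i), the values of $P$ at these two points differ by at most $\|P\|_K/2$. This proves (ii). ∎

**Lemma 5.** *For $a>0$ and $\beta\in(0,1)$, with $w$ ranging over $\{1,\dots,T\}$:*

- *(i) $\min\{1,\ \min_w[(a/w)^\beta+(w-1)V/T]\}\le2\,\Gamma_\beta(a)$.*
- *(ii) $\max_w\min\{1,\ (a/w)^\beta,\ V/(\lceil T/w\rceil-1)\}\ge\frac13\Gamma_\beta(a)$, where the last entry is $\infty$ for $w=T$.*

*Proof.* For $V=0$, take $w=T$. Assume $V>0$, and put $D=(aV/T)^{\beta/(1+\beta)}$.

(i) The choice $w=1$ gives $a^\beta$. Next let $w_0=aD^{-1/\beta}$, so that $(a/w_0)^\beta=w_0V/T=D$. The choice $w=\min\{T,\lceil w_0\rceil\}$ gives at most $(a/T)^\beta+2D$.

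(ii) The choice $w=T$ gives $\min\{1,(a/T)^\beta\}$. Next put

$$E=\min\{1,a^\beta,D\},\qquad w_1=aE^{-1/\beta}\ge1,\qquad w=\min\{T,\lceil w_1\rceil\}.$$

Since $w\le2w_1$, we have $(a/w)^\beta\ge E/2$. If $w<T$, then

$$\frac V{\lceil T/w\rceil-1}\ge\frac{Vw_1}T=D^{1+1/\beta}E^{-1/\beta}\ge E .$$

This choice therefore gives at least $E/2$. The claim follows because $\Gamma_\beta(a)\le\min\{1,(a/T)^\beta\}+E$. ∎
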